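# The Critical Sparsity of Sensitivity-Based Pruning at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity-Based Pruning (SBP) sparsifies a neural network before training, and it fails once a whole layer is removed. For width $N$ and depth $L$, Hayou et al. (2021) gave an upper bound, with leading term of order $\log(LN^2)/L$, on the sparsity $s_{cr}$ at which this happens in the ordered phase. Their argument uses three mean-field approximations. We determine $s_{cr}$ for finite networks with sigmoidal activations, without these approximations. For fully connected and convolutional networks, in both the ordered and the chaotic phase,
$$s_{cr}=\min\Big\{1,\frac{2\log\log N}{|\log\chi|\,L}\Big\}+O(1/L),$$
where $\chi$ is the mean-field growth factor of the squared gradient. This holds up to depths almost exponential in $N$. For fully connected networks scored on one input, we also find the limit of $s_{cr}$ on and near the Edge of Chaos. A generic Edge of Chaos initialization prevents layer collapse only up to depth of order $N\log\log N$. Fine tuning extends this to $N(\log\log N)^2$, and no further.

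## 1 Introduction

Pruning a Neural Network (NN) at initialization saves memory during training as well as at test time. The standard one-shot method, SNIP (Lee et al., 2019), ranks the weights by the sensitivity $|W\,\partial\mathcal L/\partial W|$ and removes those with the lowest scores. Since the ranking is global, it can empty a layer. Lee et al. (2020) related this failure to signal propagation, and Tanaka et al. (2020) designed an iterative method that avoids it.

The closest work to ours is Theorem 1 of Hayou, Ton, Doucet and Teh (2021), which builds on the mean-field theory of Poole et al. (2016), Schoenholz et al. (2017) and Xiao et al. (2018). For FeedForward NN (FFNN) and Convolutional NN (CNN) in the ordered phase $\chi<1$, it states that
$$\mathbb E[s_{cr}]\le\frac1L\Big(1+\frac{\log(\kappa LN^2)}{\kappa}\Big)+O\Big(\frac1{\kappa^2\sqrt{LN^2}}\Big),\qquad\kappa=\frac{|\log\chi|}8.\tag{1}$$
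The derivation treats the width as infinite, the backward weights as independent of the forward ones, and all inputs as perfectly correlated. On the Edge of Chaos (EOC), where $\chi=1$, the theorem says that scores have comparable second moments across layers, but it does not estimate $s_{cr}$. We know of no later improvement of (1) and of no lower bound.

Two related lines of work do not address $s_{cr}$. At fixed depth and infinite width, Yang (2019) justified gradient independence, and Pham et al. (2026) derived limits of pruning masks from a factorization of the scores. At large depth, Hanin and Nica (2020) and Kogler et al. (2026) proved limit theorems for norms in ReLU and leaky ReLU networks. For smooth activations, Caesar (2026) obtained a $1/N$ shift of the EOC by a formal expansion supported by simulations.

Our contributions, summarized in Table 1, are as follows.

- We prove that gradient norms follow the mean-field rate up to depth $\exp(N^\vartheta)$, for any $\vartheta<1$, using the true backward weights.
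- Off the EOC, we determine $s_{cr}$ up to $O(1/L)$. The factor $\log(\kappa LN^2)$ in (1) becomes $\log\log N$, with the exact constant and a matching lower bound.
- On and near the EOC, we determine the depth at which collapse sets in, for FFNN scored on one input.

*Table 1: Critical sparsity, with $\Lambda=\log\log N$ and $\gamma$ defined in (3). Values are truncated at 1. The last two rows concern FFNN with one input.*

| Initialization | Hayou et al. (2021) | This paper |
|---|---|---|
| Ordered | upper bound (1) | $2\Lambda/(\lvert\log\chi\rvert L)+O(1/L)$ |
| Chaotic | similar bound asserted | $2\Lambda/(\lvert\log\chi\rvert L)+O(1/L)$ |
| EOC, $\gamma\ne0$ | no estimate | $2N\Lambda/(\lvert\gamma\rvert L)+o(1)$ |
| Shifted EOC | not considered | random limit when $L\asymp N\Lambda^2$ |

All proofs are in the appendices.

## 2 Sensitivity Pruning for FFNN/CNN off the Edge of Chaos

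### 2.1 Setup and notations

We consider a 1D CNN with positions $\alpha\in\mathbb Z/m\mathbb Z$ and a filter range $ker$ of $r$ consecutive offsets containing $0$. A FFNN is the case $m=r=1$. For an input $x\in\mathbb R^{d\times m}$,
$$y^l_{i,\alpha}(x)=\sum_j\sum_{\beta\in ker}W^l_{ij\beta}\,\phi(y^{l-1}_{j,\alpha+\beta}(x))+b^l_i,\qquad1\le l\le L+1,$$
and $y^0(x)$ is given by the same formula with $x$ in place of the activations. Layers $0,\dots,L$ have $N$ channels and layer $L+1$ has $d'$ channels. The output $f(x)\in\mathbb R^{d'}$ is the average of $y^{L+1}(x)$ over positions. All parameters are independent centered Gaussians. Biases have variance $\sigma_b^2>0$. Weights have variance $\sigma_w^2/(rN)$, or $\sigma_w^2/(rd)$ in layer $0$, with $\sigma_w>0$.

Given a batch $x_1,\dots,x_n$, the loss is $\mathcal L=\sum_a\ell_a(f(x_a))$. SBP ranks the $LrN^2$ weights of layers $1,\dots,L$ by the scores
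$$S^l_{ij\beta}=\Big|W^l_{ij\beta}\frac{\partial\mathcal L}{\partial W^l_{ij\beta}}\Big|.$$
Let $S^l_{\max}$ be the largest score in layer $l$. A layer is first emptied at the threshold $\tau=\min_{1\le l\le L}S^l_{\max}$. The **critical sparsity** $s_{cr}$ is the fraction of these weights with score at most $\tau$.

Throughout, $c,C>0$ and $\rho\in(0,1)$ denote constants that do not depend on $N$, $L$ or $l$ and may change from line to line. The batch and $d,d',m,r$ are fixed.

**Assumption 1 (Activation).** $\phi$ is odd and bounded. Its derivative is Lipschitz, is nonincreasing on $[0,\infty)$, and satisfies $\phi'(y)\ge ce^{-Cy^2}$.

**Assumption 2 (Loss).** Each $\ell_a$ is $C^2$. There is a nonzero subspace $\mathcal V\subset\mathbb R^{d'}$ such that, for all $a,z$ and all unit $v\in\mathcal V$,
$$\nabla\ell_a(z)\in\mathcal V,\qquad|\nabla\ell_a(z)|\le C(1+|z|),\qquad v^\top\nabla^2\ell_a(z)v\ge ce^{-C|z|}.$$

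**Assumption 3 (Data).** The $nm$ input patches $((x_a)_{j,\alpha+\beta})_{j,\beta}$ are distinct. For a FFNN, this says that the inputs are distinct.

These assumptions cover tanh, erf and arctan, with the squared or cross-entropy loss (see Appendix A).

For $Z\sim\mathcal N(0,1)$, let
$$V(t)=\sigma_b^2+\sigma_w^2\,\mathbb E\phi(\sqrt tZ)^2,\qquad\chi(t)=\sigma_w^2\,\mathbb E\phi'(\sqrt tZ)^2.$$
The map $V$ has a unique fixed point $q$, and we write $\chi=\chi(q)$. The ordered phase, the EOC and the chaotic phase correspond to $\chi<1$, $\chi=1$ and $\chi>1$.

We fix any $\vartheta\in(0,1)$. **All results assume that $N$ is large and $1\le L\le\exp(N^\vartheta)$.**

### 2.2 Gradients at finite width

Let $R_l$ be the Euclidean norm of the gradient of $\mathcal L$ with respect to all pre-activations $y^l_{i,\alpha}(x_a)$ of layer $l$.

**Proposition 1 (Mean-field rate at finite width).** *In every phase, with probability at least $1-\exp(-N^\vartheta)$,*
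$$\big|\log(R_l^2/R_{l+1}^2)-\log\chi\big|\le C(\rho^l+N^{-c})\qquad\text{for all }1\le l\le L.$$

The proof shows that the overlap between the gradient and the forward signal stays small at every depth. It needs no lower bound on Gram matrices, which become nearly singular in the ordered phase.

### 2.3 The critical sparsity

**Theorem 1 (Critical sparsity off the EOC).** *Consider a FFNN or CNN satisfying Assumptions 1–3, with $\chi\neq1$. Then*
$$\mathbb E\left|s_{cr}-\min\Big\{1,\frac{2\log\log N}{|\log\chi|\,L}\Big\}\right|\le\frac CL.$$

To see where the formula comes from, note that a score in layer $l$ is roughly $R_l/N$ times a product of two Gaussians, one from the weight and one from the gradient. The largest score gains a factor $\sqrt{\log N}$ from each. The threshold $\tau$ is therefore $\log N$ times the typical score of the weakest layer. Moving away from that layer, typical scores grow by $e^{|\log\chi|/2}$ per layer, so they pass $\tau$ after $2\log\log N/|\log\chi|$ layers.

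## 3 Sensitivity Pruning on and near the Edge of Chaos

In this section the network is a FFNN and $n=1$. Fix $q>0$. For a sequence $\theta=\theta_N=o(N)$, set
$$\sigma_w^2=\frac{e^{\theta/N}}{\mathbb E\phi'(\sqrt qZ)^2},\qquad\sigma_b^2=q-\sigma_w^2\,\mathbb E\phi(\sqrt qZ)^2.\tag{2}$$
The Gaussian Poincaré inequality is strict for nonlinear $\phi$, so $\sigma_b^2\ge c$. The fixed point is $q$ and $\chi=e^{\theta/N}$. Thus $\theta=0$ is the EOC.

The following constants are evaluated at $\theta=0$, with all derivatives taken at $q$. Put $\nu=V'\in(0,1)$, $\mathsf a=\sigma_w\phi'(\sqrt qZ)$ and $\mathsf b=\sigma_w\phi(\sqrt qZ)/\sqrt q$. With $\xi\sim\mathcal N(0,1)$ independent of $Z$, define
$$\gamma=-\frac{3\mathbb E\mathsf a^4-1}2+\frac1{1-\nu^2}\Big[2q\chi'\,\mathbb E(\mathsf a^2\mathsf b^2)+\frac{q^2\operatorname{Var}(\mathsf b^2)}2\Big(\chi''-\chi'^2+\frac{\chi'V''}{1-\nu}\Big)\Big],\tag{3}$$
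$$\Sigma^2=\operatorname{Var}\Big(\mathsf a^2\xi^2+\frac{q\chi'}{1-\nu}\mathsf b^2\Big)>0.$$
These correspond to the drift and variance coefficients of Caesar (2026), who described the log-gradient as a random walk and proposed the choice $\theta=-\gamma$. We prove the random walk approximation in Appendix D and deduce the following result.

**Theorem 2 (Depth limits of the EOC).** *Under Assumptions 1 and 2, let $N\to\infty$ and $\Lambda=\log\log N$.*

*(a) If $|\theta+\gamma|\Lambda\to\infty$, then*
$$s_{cr}-\min\Big\{1,\frac{2N\Lambda}{|\theta+\gamma|\,L}\Big\}\to0\quad\text{in probability.}$$

*(b) If $(\theta+\gamma)\Lambda\to\mu\in\mathbb R$ and $L/(N\Lambda^2)\to t\in[0,\infty)$, then $s_{cr}$ converges in law to*
$$\operatorname{Leb}\Big\{s\in[0,1]:X_s-\min_{[0,1]}X\le2\Big\},\qquad X_s=\Sigma\sqrt t\,B_s-\mu ts,$$
*where $B$ is a standard Brownian motion.*

*(c) If $L/(N\Lambda^2)\to\infty$, then $s_{cr}\to0$ in probability for every choice of $\theta$.*

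We have $\gamma\ne0$ outside a discrete set of values of $q$ (Appendix A). At such EOC points, $s_{cr}\to1$ for depths up to $2N\Lambda/|\gamma|$, and the limit decays like $1/L$ beyond that depth. An EOC initialization therefore delays layer collapse but does not rule it out.

## 4 Conclusion

Off the EOC, SBP empties a layer after removing only $2\log\log N/|\log\chi|+O(1)$ layers' worth of weights. For FFNN scored on one input, the same first-order formula extends across the EOC with $\log\chi$ replaced by $\log\chi+\gamma/N$, except in a narrow window where $s_{cr}$ stays random. Our error constants are not explicit, so the results make no numerical prediction at moderate widths. Extending Theorem 2 to batches and to CNN remains open.

## A Discussion about the assumptions

**Activation.** Some restriction on $\phi$ is needed even for (1). In a ReLU FFNN with one input, $S^l_{ij}=0$ unless $y^l_i>0$ and $y^{l-1}_j>0$. This event has probability $1/4$, so $\mathbb E[s_{cr}]\ge3/4$ in every phase.

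**Loss.** For the squared loss, take $\mathcal V=\mathbb R^{d'}$. For softmax cross-entropy, take $\mathcal V=\mathbf 1^\perp$. Then $v^\top\nabla^2\ell_a(z)v$ is the variance of $v$ under the softmax probabilities. It is at least the smallest probability, hence at least $e^{-2|z|}/d'$.

**Outer layers.** Layers $0$ and $L+1$ hold $O(N)$ weights and are kept dense. Making them prunable can only lower $\tau$, so the upper bound in Theorem 1 also holds under that convention.

**The constant $\gamma$.** Gaussian averages of bounded functions are analytic in $q>0$, so $\gamma$ is analytic. As $q\to\infty$, the substitution $y=\sqrt qZ$ gives $\sigma_w^2\asymp\sqrt q$ and $\mathbb E\mathsf a^4\asymp\sqrt q$. Meanwhile $q\chi'$ and $q^2\chi''$ stay bounded, and $\sup\mathsf b^2$, $\nu$ and $qV''$ tend to $0$. Hence $\gamma\to-\infty$, and its zeros are isolated.

## B Preliminary results

We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product, and $M_i$ for row $i$ of a matrix $M$. Put
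$$\eta=N^{-(1-\vartheta)/4},\qquad\varepsilon_l=\rho^l+\eta.$$
The symbol $\pi$ denotes any quantity bounded by $C\exp(-cN\eta^2)$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $\pi$. Since $N\eta^2=N^{(1+\vartheta)/2}$, we may intersect $O(LN^2)$ such events. By Bernstein's inequality, an average of $N$ independent, uniformly subexponential variables is w.o.p. within $\eta$ of its mean.

### B.1 Conditioning on the forward pass

There are $P=nm$ sites $p=(a,\alpha)$. Let $Y^l$ be the matrix of pre-activations, with one row per channel and one column per site. Set $X^l=\phi(Y^l)$ and
$$K_l=X^{l\top}X^l/N,\qquad K'_l=\phi'(Y^l)^\top\phi'(Y^l)/N.$$
Let $T_\beta$ be the permutation matrix that shifts positions by $\beta$.

For $l\ge1$ we have $Y^l=\Theta^lA_l$. Here $\Theta^l$ is the standard Gaussian matrix of rescaled weights and biases, and $A_l$ stacks the blocks $\sigma_w(rN)^{-1/2}X^{l-1}T_\beta$ and the row $\sigma_b\mathbf 1^\top$. Given the lower layers, the rows of $Y^l$ are iid $\mathcal N(0,Q_l)$, where
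$$Q_l=A_l^\top A_l=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac{\sigma_w^2}r\sum_\beta T_\beta^\top K_{l-1}T_\beta.\tag{4}$$
The rows of $Y^0$ are iid with a deterministic covariance $Q_0$.

We use Gaussian conditioning, as in Bolthausen (2014), Bayati and Montanari (2011) and Yang (2019). Choose a measurable polar decomposition $A_l=U_lQ_l^{1/2}$ with $U_l^\top U_l=I_P$. Then $Z^l=\Theta^lU_l$ is standard Gaussian and independent of the lower layers, and $Y^l=Z^lQ_l^{1/2}$. Let $\hat Z^l$ be an auxiliary independent copy of $Z^l$, and define $\tilde\Theta^l$ by
$$\Theta^l=\tilde\Theta^l+(Z^l-\hat Z^l)U_l^\top.\tag{5}$$
Let $\mathcal F_l$ be generated by $Z^l$ and by the parameters and auxiliary variables of all other layers. Each of $\tilde\Theta^l$ and $\hat Z^l$ is standard Gaussian and independent of $\mathcal F_l$. The whole forward pass is $\mathcal F_l$-measurable.

Let $G^l=\partial\mathcal L/\partial Y^l$, so that $R_l=\|G^l\|$. Column $(a,\alpha)$ of $G^{L+1}$ is $e_a/m$, where $e_a=\nabla\ell_a(f(x_a))$. For a matrix $M$ shaped like $A_l$, with blocks $M_{[\beta]}$, put $\mathcal SM=r^{-1/2}\sum_\beta M_{[\beta]}T_\beta^\top$. Then $\|\mathcal SM\|\le\|M\|$, and
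$$G^l=\mathcal B_lG^{l+1},\qquad\mathcal B_lG:=\frac{\sigma_w}{\sqrt N}\,\phi'(Y^l)\circ\mathcal S\big((\Theta^{l+1})^\top G\big).\tag{6}$$
In particular, $G^l$ is $\mathcal F_l$-measurable. If $G$ is $\mathcal F_{l+1}$-measurable, then given $\mathcal F_{l+1}$ the matrix $\Xi=\mathcal S((\tilde\Theta^{l+1})^\top G)$ has iid centered Gaussian rows with covariance
$$H(G)=\frac1r\sum_\beta T_\beta G^\top GT_\beta^\top,\qquad\operatorname{tr}H(G)=\|G\|^2.$$

Finally, let $\mathrm{lev}_l(j)$ be the total squared norm of the $r$ rows of $U_l$ that belong to channel $j$. The rows of $A_l$ for this channel have norm $O(N^{-1/2})$, so (4) gives
$$\sum_j\mathrm{lev}_l(j)\le P,\qquad\mathrm{lev}_l(j)\le\frac C{N\lambda_{\min}(K_{l-1})}.\tag{7}$$

### B.2 Forward propagation

For any centered Gaussian pair $(Y,\xi)$,
$$\mathbb E[\phi'(Y)^2\xi^2]\le\mathbb E[\phi'(Y)^2]\,\mathbb E[\xi^2].\tag{8}$$
Indeed, $\xi$ is a multiple of $Y$ plus an independent term, and $\phi'(Y)^2$ is nonincreasing in $Y^2$.

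The zero input has the same pre-activations at every position. We denote them by $y^l\in\mathbb R^N$ and set $\delta_l=\|Y^l-y^l\mathbf 1^\top\|^2/N$. We call the network *nondegenerate* if $\chi>1$ or $P=1$.

**Appendix Lemma 1 (Forward pass).**

*(a) Let $\mathcal G_l$ be the event that $|(Q_k)_{pp}-q|\le C\varepsilon_k$ for all $p$ and $1\le k\le l$. Then $\mathcal G_{L+1}$ holds w.o.p. This does not require Assumption 3.*

*(b) W.o.p., $\lambda_{\min}(K_l)\ge c^{\,l+1}$ for $l\le c\log N$. In the nondegenerate case, w.o.p., $K_l\succeq cI$ and $K'_l\succeq cI$ for all $l\le L$.*

*(c) If $\chi<1$, then $\mathbb E[\delta_l\mathbf 1_{\mathcal G_l}]\le C\rho^l$.*

*Proof.* W.o.p., every $K_l$ and $K'_l$ is within $O(\eta)$ of its conditional mean given the lower layers.

(a) The diagonal entries lie in $[\sigma_b^2,q_+]$, where $q_+=\sigma_b^2+\sigma_w^2\sup\phi^2$. Concavity of $\phi$ on $[0,\infty)$ gives $0<tV'(t)\le V(t)-\sigma_b^2$. So $V$ is a contraction in the coordinate $\log t$, with factor $1-\sigma_b^2/q_+$. By (4), $(Q_{l+1})_{pp}$ is an average of values $V((Q_l)_{p'p'})$, up to $O(\eta)$. Hence $\max_p|\log((Q_l)_{pp}/q)|$ contracts at each step, up to $O(\eta)$.

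(b) We use the classical independence of ridge functions. Let $\psi$ be bounded, continuous and nonconstant, and let $Y$ be centered Gaussian with positive variances and all pairwise correlations in $(-1,1)$. Then
$$\mathbb E\,\psi(Y)\psi(Y)^\top\succ0.\tag{9}$$
Otherwise $\sum_pc_p\psi(\langle w_p,z\rangle)\equiv0$ for pairwise nonparallel $w_p$, with, say, $c_1\ne0$. For each $p\ne1$, take a finite difference along a vector orthogonal to $w_p$ whose inner product with $w_1$ is $t$. The $(P-1)$-fold difference of $\psi$ with step $t$ then vanishes for every $t$. Since $\psi$ is bounded, it is constant, a contradiction.

Assumption 3 and $\sigma_b>0$ allow us to apply (9) to $Q_0$, so $K_0\succeq cI$. Projecting $\phi(Y)$ onto linear functions of $Y\sim\mathcal N(0,Q_l)$ gives $\mathbb E\phi(Y)\phi(Y)^\top\succeq DQ_lD$, where $D=\operatorname{diag}(\mathbb E\phi'(Y_p))\succeq cI$. Thus $\lambda_{\min}(K_l)\ge c\lambda_{\min}(K_{l-1})-C\eta$, which proves the first claim.

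The second claim is immediate for $P=1$. For $\chi>1$ and $P>1$, define
$$\operatorname{gap}(Q)=\min_{p\ne p'}\big(\sqrt{Q_{pp}Q_{p'p'}}-Q_{pp'}\big).$$
This function is nonnegative and superadditive on positive semidefinite matrices. Hence $\operatorname{gap}(Q)\ge\lambda_{\min}(Q)$ and $\operatorname{gap}(Q_{l+1})\ge\sigma_w^2\operatorname{gap}(K_l)$.

The derivative of $\sigma_w^2\mathbb E\phi(Y_p)\phi(Y_{p'})$ with respect to the covariance is $\sigma_w^2\mathbb E\phi'(Y_p)\phi'(Y_{p'})\ge0$. It exceeds some $\chi_1>1$ when the variances and the covariance are all near $q$. Integrate up to correlation $1$ and apply Cauchy–Schwarz there. For some $\delta>0$ and all $l$ beyond a constant $l_1$, this yields
$$\operatorname{gap}(Q_{l+1})\ge\chi_1\min\{\operatorname{gap}(Q_l),\delta\}-C\eta.$$
The first claim covers the layers up to $l_1$, so the gap stays above a constant. Correlations are thus bounded away from $1$, and the bias keeps them away from $-1$. Now (9) for $\psi=\phi,\phi'$ and compactness finish the proof.

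(c) Fix $\chi_1\in(\chi,1)$. For centered Gaussian pairs whose variances are close enough to $q$, we claim that
$$\sigma_w^2\,\mathbb E(\phi(Y)-\phi(Y'))^2\le\chi_1\mathbb E(Y-Y')^2.\tag{10}$$
When $\mathbb E(Y-Y')^2$ is small, apply (8) to
$$(\phi(Y)-\phi(Y'))^2\le(Y-Y')^2\int_0^1\phi'(tY+(1-t)Y')^2dt.$$
When both variances equal $q$ and the correlation is $s$, the Hermite expansion and $1-s^k\le k(1-s)$ give (10) with constant $\chi$. Uniform continuity covers the remaining pairs.

The conditional mean of $\delta_l$ given the lower layers is $d_l=\sigma_w^2\|X^{l-1}-\phi(y^{l-1})\mathbf 1^\top\|^2/N\le C$, and those layers determine $\mathcal G_l$. By (10), $\mathbb E[d_{l+1}\mathbf 1_{\mathcal G_{l+1}}]\le\chi_1\mathbb E[d_l\mathbf 1_{\mathcal G_l}]$ for all $l$ beyond a constant. ∎

### B.3 Small-ball estimates

Call a nonnegative variable $\zeta$ *tame* if $\mathbb P(\zeta\le\epsilon)\le C\epsilon^c+\pi$ for all $\epsilon>0$. By a union bound, products and minima of boundedly many tame variables are tame, whatever their dependence. Put $\bar e=\sum_ae_a$ and $|e|^2=\sum_a|e_a|^2$.

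**Appendix Lemma 2 (Tame variables).** *Almost surely $e\ne0$, and the following variables are tame:*

*(a) $\phi'(Y)$ and $|\phi(Y)|$, for any pre-activation $Y$;*

*(b) $|\xi|/\sqrt{\operatorname{tr}\Gamma}$, if $\xi$ is conditionally Gaussian with any mean and covariance $\Gamma\ne0$;*

*(c) $|\langle\bar e,v\rangle|/|e|$, if $v\in\mathcal V$ is a unit vector determined by the parameters other than $b^{L+1}$.*

*Proof.* For (a), $Y$ is conditionally centered Gaussian with variance in $[\sigma_b^2,C]$. Use Assumption 1 and $|\phi(y)|\ge c\min(|y|,1)$. For (b), use $\mathbb Ee^{-t|\xi|^2}\le(1+2t\operatorname{tr}\Gamma)^{-1/2}$.

For (c), condition on everything except $s=\langle b^{L+1},v\rangle$. The map $s\mapsto\langle\bar e,v\rangle$ is strictly increasing, so $e\ne0$ almost surely. Its slope is at least $ce^{-Ct}$ on the interval where $|f(x_1)|\le t$. The outputs are subgaussian, so
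$$\mathbb P(|\langle\bar e,v\rangle|\le\epsilon)\le C\epsilon e^{Ct}+Ce^{-ct^2}.$$
Take $t=\sqrt{\log(1/\epsilon)}$. Finally, $1/|e|$ is tame because $\mathbb E|e|\le C$. ∎

## C Proofs for Section 2: SBP off the Edge of Chaos

### C.1 Back-propagation

Define the overlap $\omega_l(G)=\|Z^{l\top}G\|/\sqrt N$. This subsection does not use Assumption 3.

**Appendix Lemma 3 (One backward step).** *Let $G$ be $\mathcal F_{l+1}$-measurable. W.o.p. there is $w\in[0,C\omega_{l+1}(G)^2]$ such that*
$$\|\mathcal B_lG\|^2=e^{O(\varepsilon_l)}(\chi\|G\|^2+w),$$
$$\omega_l(\mathcal B_lG)^2\le\min\{w,\ e^{C\varepsilon_l}\chi\,\omega_{l+1}(G)^2\}+C\eta\|G\|^2.$$

*Proof.* By Bernstein's inequality, Appendix Lemma 1(a) and (8), w.o.p. we have $\|Z^k\|_{op}^2\le(1+C\eta)N$ for $k=l,l+1$, and for each $p$,
$$\frac{\sigma_w^2}N\sum_i\phi'(Y^l_{ip})^2=\chi e^{O(\varepsilon_l)},\qquad\frac{\sigma_w^2}N\big\|Z^{l\top}\operatorname{diag}(\phi'(Y^l_{\cdot p}))\big\|_{op}^2\le\chi e^{C\varepsilon_l}.\tag{11}$$
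These events belong to $\mathcal F_{l+1}$, on which we now condition. Normalize $\|G\|=1$. Substituting (5) in (6) gives $\mathcal B_lG=G_{(1)}+G_{(2)}-G_{(3)}$, where the terms come from $\tilde\Theta^{l+1}$, $Z^{l+1}$ and $\hat Z^{l+1}$ respectively.

The term $G_{(2)}=\sigma_wN^{-1/2}\phi'(Y^l)\circ M$ is $\mathcal F_{l+1}$-measurable, with $\|M\|^2\le N\omega_{l+1}(G)^2$. Set $w=\|G_{(2)}\|^2$, so that $w\le C\omega_{l+1}(G)^2\le C$. The bound on $\|Z^l\|_{op}$ gives $\omega_l(G_{(2)})^2\le w+C\eta$. The second bound in (11), applied column by column, gives $\omega_l(G_{(2)})^2\le e^{C\varepsilon_l}\chi\,\omega_{l+1}(G)^2$.

The term $G_{(1)}=\sigma_wN^{-1/2}\phi'(Y^l)\circ\Xi$ has independent Gaussian rows. By Bernstein's inequality and (11), $\|G_{(1)}\|^2=\chi e^{O(\varepsilon_l)}$ w.o.p. The variable $\langle G_{(1)},G_{(2)}\rangle$ and the entries of $Z^{l\top}G_{(1)}/\sqrt N$ are centered Gaussians of variance $O(1/N)$, so they are $O(\eta)$ w.o.p.

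The $P^2$ entries of $(\hat Z^{l+1})^\top G$ are centered Gaussians of variance at most $1$, so $\|G_{(3)}\|\le C\eta$ w.o.p. Expanding the two squared norms proves the lemma. ∎

**Proof of Proposition 1.** Let $\mu_l=\omega_l(G^l)^2/R_l^2$. The matrix $Z^{L+1}$ has bounded size, so $\mu_{L+1}\le\eta^2$ w.o.p. Since $\min(w,\mu)/(1+w)\le\mu/(1+\mu)$ for all $w,\mu\ge0$, Appendix Lemma 3 yields
$$\mu_l\le e^{C\rho^l}h(\mu_{l+1}),\qquad h(\mu)=\frac\mu{1+\mu}+C_1\eta.$$
Put $\mu_*=2\sqrt{C_1\eta}\le1$. The function $h$ is increasing, and $h(\mu)\le\mu$ for $\mu\ge\mu_*$. Therefore $\max(\mu_l,\mu_*)\le e^{C\rho^l}\max(\mu_{l+1},\mu_*)$. As $\sum_l\rho^l<\infty$, w.o.p.
$$\omega_l(G^l)^2\le C\sqrt\eta\,R_l^2\qquad\text{for all }l.\tag{12}$$
The first identity of Appendix Lemma 3 now gives
$$R_l^2=\chi R_{l+1}^2\exp\big(O(\rho^l+\sqrt\eta)\big).\tag{13}$$
This proves the proposition. The same proof applies to any deterministic nonzero terminal matrix $G^{L+1}$. ∎

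### C.2 Comparison with one input in the ordered phase

The zero input propagates through a FFNN with weights $\bar W^l=\sum_\beta W^l_{\cdot\cdot\beta}$, of variance $\sigma_w^2/N$. For $v\in\mathcal V$, define its backward pass by
$$g^{L+1}[v]=v,\qquad h^l[v]=(\bar W^{l+1})^\top g^{l+1}[v],\qquad g^l[v]=\phi'(y^l)\circ h^l[v].$$
These linear maps do not depend on $b^{L+1}$. For fixed $v\neq 0$, (13) holds for $|g^l[v]|$.

Apply (5) to this FFNN, for which $U$ is a unit vector with $U_i^2\le C/N$ for $i\le N$. Given $y^{l+1}$ and all parameters outside layer $l+1$,
$$h^l_i[v]\sim\mathcal N\Big(\frac{\sigma_wU_i}{\sqrt N}\langle z,g^{l+1}[v]\rangle,\ \frac{\sigma_w^2(1-U_i^2)}N|g^{l+1}[v]|^2\Big),\tag{14}$$
where $z$, the standardized version of $y^{l+1}$, is independent of layers $0,\dots,l$.

Let $\tilde G^l$ be the matrix whose column $(a,\alpha)$ is $g^l[e_a]/m$. Let $J_l=|e|\max_{v\in\mathcal V,|v|=1}|g^l[v]|$.

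**Appendix Lemma 4 (Merging of gradients).** *Let $\chi<1$ and $1\le l\le L+1$. With probability at least $1-C\rho^l-\pi$,*
$$\|G^l-\tilde G^l\|\le C\rho^lJ_l,\qquad R_l\le CJ_l,\qquad\delta_k\le\rho^{2k}\ \text{ for }\max(l-2,0)\le k\le L.$$

*Proof.* The third bound follows from Appendix Lemma 1(c) and Markov's inequality, after increasing $\rho$. The second follows from the first.

For the first, add the zero input to the batch, and use the objects of Section B.1 for the enlarged batch in this proof only. Fix $v$ in an orthonormal basis of $\mathcal V$ and omit it from the notation. The matrix $\Delta^l=\mathcal B_l\cdots\mathcal B_L(v\mathbf 1^\top)-g^l\mathbf 1^\top$ is $\mathcal F_l$-measurable. It satisfies $\Delta^{L+1}=0$ and
$$\Delta^l=\mathcal B_l\Delta^{l+1}+F^l,\qquad F^l=\big(\phi'(Y^l)-\phi'(y^l)\mathbf 1^\top\big)\circ(h^l\mathbf 1^\top).$$
Since $\phi'$ is Lipschitz, (14) and Appendix Lemma 1(c) give
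$$\mathbb E\big[\mathbf 1_{\mathcal G_k}\|F^k\|^2/|g^{k+1}|^2\big]\le C\,\mathbb E\big[\mathbf 1_{\mathcal G_k}\delta_k(1+|z|^2/N)\big]\le C\rho^k.$$
Hence, for some $\rho_1<1$, we have $\|F^k\|\le\rho_1^k|g^{k+1}|$ for all $k\ge l$, except with probability $C\rho_1^l+\pi$.

For a constant $M\ge1$, define the norms $\|G\|_l^2=\|G\|^2+M\omega_l(G)^2$. By Appendix Lemma 3, w.o.p.
$$\|\mathcal B_k\Delta^{k+1}\|_k^2\le e^{C_M\varepsilon_k}(\chi+C_0/M)\,\|\Delta^{k+1}\|_{k+1}^2,$$
where $C_0$ does not depend on $M$. Also $\|F^k\|_k\le C_M\|F^k\|$. Iterating, and using (13) for $g$, we get
$$\|\Delta^l\|\le C_M|g^l|\sum_{k\ge l}\rho_1^k\Big[e^{C_M\sqrt\eta}\Big(1+\frac{C_0}{M\chi}\Big)\Big]^{(k-l)/2}.$$
For $M$ large and then $N$ large, this is at most $C\rho_1^l|g^l|$. The maps $\mathcal B_k$ are linear and do not mix different inputs. Expanding each $e_a$ in the basis finishes the proof. ∎

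### C.3 Typical and largest scores

Let $S^l$ be the score of a weight of layer $l$ chosen uniformly and independently of the network. Let $k(l)=l-1$ if $\chi<1$, and $k(l)=L-l$ if $\chi>1$.

**Appendix Lemma 5 (Typical score).** *If $\chi\ne1$, then for all $\epsilon>0$,*
$$\mathbb P\big(S^l\ge R_l/(\epsilon N)\big)\le C\epsilon,\qquad\mathbb P\big(S^l\le\epsilon R_l/N\big)\le C(\epsilon^c+\rho^{k(l)})+\pi.$$
*If $P=1$, both bounds hold in every phase, without the term $\rho^{k(l)}$.*

*Proof.* Write $S^l=|W||D|$, where $D=\langle G^l_i,(X^{l-1}T_\beta)_j\rangle$. Both $NW^2$ and $ND^2/R_l^2$ have bounded means, which gives the first bound. Since $\sqrt N|W|$ is tame, it remains to control the lower tail of $\sqrt N|D|/R_l$.

**Case 1: nondegenerate networks.** Let $\zeta\in\mathbb R^P$ be determined by the forward pass, and set $\zeta'=\phi'(Y^l_i)\circ\zeta$. By (6), $\langle G^l_i,\zeta\rangle=\sigma_wN^{-1/2}\langle\Theta^{l+1},F\rangle$, where $F$ is supported on the $r$ columns of channel $i$ and $\|F\|^2=\zeta'^\top H(G^{l+1})\zeta'$. Given $\mathcal F_{l+1}$, this variable is Gaussian with variance
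$$\frac{\sigma_w^2}N\big(\|F\|^2-\|FU_{l+1}\|^2\big)\ge\frac{\sigma_w^2}{2N}\,\zeta'^\top H(G^{l+1})\zeta'\ge\frac cN|G^{l+1}\zeta'|^2.\tag{15}$$
The first inequality holds w.o.p., by (7) and Appendix Lemma 1(b). Taking $\zeta=(X^{l-1}T_\beta)_j$ shows that $\sqrt N|D|/|G^{l+1}\zeta'|$ is tame. So is $\min_p|\zeta'_p|$. Together with (13), this settles $P=1$.

If $\chi>1$, the claim is trivial for $l=L$. For $l<L$, apply (15) one layer higher to each coordinate of $G^{l+1}\zeta'$. Given $\mathcal F_{l+2}$, this vector is Gaussian with total variance at least
$$c\big\langle K'_{l+1},\operatorname{diag}(\zeta')H(G^{l+2})\operatorname{diag}(\zeta')\big\rangle\ge cR_{l+2}^2\min_p\zeta_p'^2.$$
By Appendix Lemma 2(b) and (13), $|G^{l+1}\zeta'|/R_l$ is tame, as required.

**Case 2: ordered phase.** Put $\tilde D=\phi'(y^l_i)\,h^l_i[\bar e]\,\phi(y^{l-1}_j)$. On the event of Appendix Lemma 4, the average of $(D-\tilde D)^2$ over $(i,j,\beta)$ is at most $C\rho^{2l}J_l^2/N$. Thus $\sqrt N|D-\tilde D|\le\rho^{l/2}J_l$, except with probability $C\rho^l+\pi$.

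Write the linear form $v\mapsto h^l_i[v]$ on $\mathcal V$ as $\lambda_i\langle v_i,v\rangle$, with $|v_i|=1$ and $\lambda_i\ge0$. Applying (14) and (13) to each basis vector shows that $\sqrt N\lambda_i|e|/J_l$ is tame. By Appendix Lemma 2(a,c), so is $\sqrt N|\tilde D|/J_l$. Since $R_l\le CJ_l$ on the above event, the claim follows. ∎

**Appendix Lemma 6 (Largest score).** *Let $\bar S_l=NS^l_{\max}/(R_l\log N)$.*

*(a) If $l=1$ or the network is nondegenerate, then $\mathbb P(\bar S_l>C)\le CN^{-2}$.*

*(b) If the network is nondegenerate, then $\mathbb P(\bar S_l<c)\le CN^{-2}$.*

*(c) If $\chi\ne1$, then $\mathbb P(\bar S_l\le\epsilon)\le C(\epsilon^c+N^{-c})$ for all $\epsilon>0$.*

*Proof.* By (5), (6) and (12), w.o.p.
$$G^l_i=\frac{\sigma_w}{\sqrt N}\phi'(Y^l_i)\circ(\Xi_i+E_i),\qquad|E_i|\le C\eta^{1/4}\sqrt{N\,\mathrm{lev}_{l+1}(i)}\;R_{l+1}.\tag{16}$$
Under the hypothesis of (a), (7) gives $|E_i|\le CR_{l+1}$. With probability $1-CN^{-2}$, all the $|\Xi_i|/R_{l+1}$ and $\sqrt N|W^l_{ij\beta}|$ are at most $C\sqrt{\log N}$. This proves (a).

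For the lower bounds, use only the weights with $\beta=0$. Set
$$\zeta_{ij}=\phi'(Y^l_i)\circ X^{l-1}_j,\qquad v_{ij}=\zeta_{ij}^\top H(G^{l+1})\zeta_{ij}/R_{l+1}^2\le C,$$
and let $\bar v$ be the average of the $v_{ij}$. We claim that, for $\eta^{1/16}\le\epsilon\le1$,
$$\mathbb P(\bar v\ge\epsilon^2,\ \bar S_l<c\epsilon)\le CN^{-2}.\tag{17}$$

Call $(i,j)$ *good* if $v_{ij}\ge\epsilon^2/2$ and both $\mathrm{lev}_{l+1}(i)$ and $\mathrm{lev}_l(j)$ are at most $\eta^{-1/4}/N$. If $\bar v\ge\epsilon^2$, the first condition holds for a fraction at least $c\epsilon^2$ of the pairs. By (7), the other two exclude a fraction at most $2P\eta^{1/4}=o(\epsilon^2)$. So there are at least $\sqrt N$ rows $i$ that each belong to at least $\sqrt N$ good pairs. The set of good pairs and $\bar v$ are measurable for both $\mathcal F_l$ and $\mathcal F_{l+1}$.

The largest absolute value of $\sqrt N$ independent standard Gaussians exceeds $\frac12\sqrt{\log N}$, except with probability $\exp(-N^{1/4})$. We use this fact twice.

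First condition on $\mathcal F_l$ and apply it to the entries of $\tilde\Theta^l$ at the good pairs of each such row. At these pairs, the correction in (5) is $O(\eta^{-1/8}\sqrt{\log N/N})=o(1)$, with probability $1-CN^{-2}$. So each such row has a good partner $j(i)$ with $|W^l_{i,j(i),0}|\ge c\sqrt{\log N/N}$. We take $j(i)$ to maximize this weight among good partners, which is an $\mathcal F_{l+1}$-measurable choice.

Now condition on $\mathcal F_{l+1}$. The variables $\langle\Xi_i,\zeta_{i,j(i)}\rangle$ are independent centered Gaussians of variance at least $\epsilon^2R_{l+1}^2/2$. One of them therefore exceeds $c\epsilon R_{l+1}\sqrt{\log N}$ in absolute value. In these rows, $|E_i|\le C\eta^{1/8}R_{l+1}=o(\epsilon R_{l+1})$. This proves (17).

Averaging first over $j$ and then over $i$ gives $\bar v\ge c\lambda_{\min}(K_{l-1})$ w.o.p. This proves (b), and hence (c) for $\chi>1$.

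Let $\chi<1$. We have $R_{l+1}\sqrt{v_{ij}}\ge r^{-1/2}|G^{l+1}\zeta_{ij}|$. On the event of Appendix Lemma 4 for layer $l+1$, the vectors $\zeta_{ij}$ differ from $\phi'(y^l_i)\phi(y^{l-1}_j)\mathbf 1$ by $O(\rho^l)$ in root mean square. The scalar factors have root mean square at least $c$ w.o.p. Hence
$$\sqrt{\bar v}\ge c\,\frac{|G^{l+1}\mathbf 1|}{R_{l+1}}-C\rho^l\ge c\,\frac{|g^{l+1}[\bar e]|}{J_{l+1}}-C\rho^l.$$
The last ratio is tame, by Appendix Lemma 2(c) applied to a top right singular vector of $g^{l+1}[\cdot]$. Therefore
$$\mathbb P(\bar v<\epsilon^2)\le C(\epsilon^c+\rho^l)+\pi.$$
By Appendix Lemma 1(b), there is $c_0\in(0,1)$ such that this probability is at most $\pi$ whenever $l\le c_0\log N$ and $\epsilon^2\le c_0^l$. In all other cases, $\rho^l\le N^{-c}+\epsilon^c$. Together with (17), this proves (c) for $\epsilon\ge\eta^{1/16}$. Smaller $\epsilon$ follow by monotonicity. ∎

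### C.4 Proof of Theorem 1

Index the layers by $k=k(l)\in\{0,\dots,L-1\}$, and write $S_k$, $S_{k,\max}$ and $u_k$ for $S^l$, $S^l_{\max}$ and $R_l/N$. Let $\lambda=|\log\chi|/2$ and $k_*=\lambda^{-1}\log\log N$. By (13), w.o.p.
$$\log(u_k/u_0)=\lambda k+O(1+k\sqrt\eta).\tag{18}$$
Note that $e^{\lambda k_*}=\log N$ and $\sqrt\eta\log^2N\to0$. Since $Ls_{cr}$ is the sum over layers of the fraction of scores at most $\tau$,
$$\mathbb E|Ls_{cr}-\min(L,k_*)|\le1+\sum_{k\ge k_*}\mathbb P(S_k\le\tau)+\sum_{k<k_*}\mathbb P(S_k>\tau).\tag{19}$$

**First sum.** By Appendix Lemma 6(a), $\tau\le Cu_0\log N$ except with probability $CN^{-2}$. For $k_*\le k\le\log^2N$, (18) and Appendix Lemma 5 give
$$\mathbb P(S_k\le\tau)\le C\big(e^{-c(k-k_*)}+\rho^k+N^{-2}\big).$$
These terms have a bounded sum. For larger $k$, we use that w.o.p. all pruning candidates have $|W|\le1$, so that $\tau\le CNu_0$. By the same two estimates,
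$$\sum_{k>\log^2N}\mathbb P(S_k\le CNu_0)\le\sum_{\log^2N<k<L}(Ce^{-ck}+\pi)\le CN^{-c}.\tag{20}$$
So the first sum in (19) is bounded.

**Second sum.** Let $\epsilon\le1$. For $k\le\log^2N$, (18) and Appendix Lemma 6(c) give
$$\mathbb P(S_{k,\max}\le\epsilon u_0\log N)\le C(\epsilon^ce^{-ck}+N^{-c}).$$
The other layers are covered by (20), because $S_{k,\max}\ge S_k$. Hence
$$\mathbb P(\tau\le\epsilon u_0\log N)\le C(\epsilon^c+N^{-c}).$$
For $k<k_*$, take $\epsilon=e^{-\lambda(k_*-k)/2}$. Then $u_k/\epsilon\le C\epsilon u_0\log N$ w.o.p., and
$$\mathbb P(S_k>\tau)\le\mathbb P(S_k\ge u_k/\epsilon)+\mathbb P(\tau\le u_k/\epsilon)\le C\big(e^{-c(k_*-k)}+N^{-c}\big).$$
This sum is bounded too. Dividing (19) by $L$ proves the theorem. ∎

## D Proofs for Section 3: SBP on and near the Edge of Chaos

Here $P=1$. In this case, the constants in Proposition 1 and Appendix Lemmas 5 and 6(a,b) are uniform for $(\sigma_w,\sigma_b)$ in compact subsets of $(0,\infty)^2$, as their proofs show. They therefore apply under (2). Put $\psi_l=\log R_l^2$.

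**Appendix Lemma 7 (Random walk approximation).** *There are iid variables $\zeta_l$, each an average of $N$ iid centered variables with a fixed law, variance $\Sigma^2$ and finite moments, with the following property. Uniformly over windows $\{l_0,\dots,l_0+T-1\}\subset\{1,\dots,L\}$ with $T(1+|\theta|)\le N\log N$,*
$$\max_{0\le j\le T}\Big|\psi_{l_0}-\psi_{l_0+j}-\frac{j(\theta+\gamma)}N-\sum_{l=l_0}^{l_0+j-1}\zeta_l\Big|=O_{\mathbb P}(1).$$

*Proof.* **Step 1: exact recursions.** Write $q_l=Q_l$ and $U=U_{l+1}$, and let $\operatorname{av}$ denote the average over $i\le N$. Define
$$a_i=\sigma_w\phi'(Y^l_i),\quad b_i=\sqrt N\,U_i=\frac{\sigma_w\phi(Y^l_i)}{\sqrt{q_{l+1}}},\quad\xi^l=\frac{(\tilde\Theta^{l+1})^\top G^{l+1}}{R_{l+1}},\quad u_l=\frac{\langle Z^l,G^l\rangle}{R_l}.$$
The vector $\xi^l$ is standard Gaussian and independent of $\mathcal F_{l+1}$, which contains all $Z^k$ and all $\xi^k$ with $k>l$. So the $Z^l$ and $\xi^l$ are mutually independent.

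Put $t_l=u_{l+1}-\langle U,\xi^l\rangle$. By (5) and (6), $G^l_i=R_{l+1}N^{-1/2}a_i(\xi^l_i+N^{-1/2}b_it_l)$. Dropping the index $l$ inside averages, we obtain
$$\frac{R_l^2}{R_{l+1}^2}=\operatorname{av}(a^2\xi^2)+\frac{\Pi_l}N,\qquad\Pi_l=2t_l\sqrt N\operatorname{av}(a^2b\xi)+t_l^2\operatorname{av}(a^2b^2),$$
$$u_l=\frac{R_{l+1}}{R_l}\Big(\sqrt N\operatorname{av}(Za\xi)+t_l\operatorname{av}(Zab)\Big).\tag{21}$$

**Step 2: a priori bounds.** By (13), the terms $\psi_l-\psi_{l+1}-\theta/N$ with $l\le\log^2N$ contribute $O(1)$ in total. The corresponding terms $\gamma/N+\zeta_l$ contribute $o_{\mathbb P}(1)$. So assume $l>\log^2N$.

Write $X=\tilde O(x)$ if, for all $\epsilon,A>0$, we have $\mathbb P(|X|>N^\epsilon x)\le N^{-A}$ for large $N$, uniformly in $l$. The contraction in Appendix Lemma 1(a), run over the preceding $\log^2N$ layers with errors $\tilde O(N^{-1/2})$, gives $\tilde q_l:=q_l-q=\tilde O(N^{-1/2})$.

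Since $\mathbb E[Z\mathsf a\mathsf b]=\nu$, (13) and (21) give $|u_l|\le\nu_1|u_{l+1}|+\tilde O(1)$ for some $\nu_1<1$. Iterate over the next $\log^2N$ layers, starting from $|u_k|\le|Z^k|$, or from $u_{L+1}=\tilde O(1)$ if the top is reached first. This gives $u_l=\tilde O(1)$.

**Step 3: expansions.** Let $\epsilon_N=(1+|\theta|)N^{-3/2}$. Using the maps $V$ and $\chi$ of the actual parameters, define
$$m_l=q_{l+1}-V(q_l),\qquad m'_l=\frac{\operatorname{av}(a^2\xi^2)}{\chi(q_l)}-1,\qquad n_l=\sqrt N\operatorname{av}(Za\xi)-\nu\langle U,\xi^l\rangle.$$
The parameters are within $O(|\theta|/N)$ of their values at $\theta=0$. Taylor expansion therefore gives
$$\tilde q_{l+1}=\nu\tilde q_l+\tfrac12V''\tilde q_l^2+m_l+\tilde O(\epsilon_N),\tag{22}$$
$$u_l=\nu u_{l+1}+n_l+\tilde O(N^{-1/2}+|\theta|/N),\tag{23}$$
$$\psi_l-\psi_{l+1}=\frac\theta N+\chi'\tilde q_l+\frac{\chi''-\chi'^2}2\tilde q_l^2+m'_l-\frac{m_l'^2}2+\frac{\Pi_l}N+\tilde O(\epsilon_N).\tag{24}$$

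In the forward filtration generated by the pairs $(Z^l,\xi^l)$, the variables $m_l$ and $m'_l$ are martingale differences. Up to $\tilde O(\epsilon_N)$, their conditional variances are $q^2\operatorname{Var}(\mathsf b^2)/N$ and $(3\mathbb E\mathsf a^4-1)/N$.

In the backward filtration, we condition on all $Z^k$ and on the $\xi^k$ with $k>l$. Then $\Pi_l$ has conditional mean $(u_{l+1}^2-1)\operatorname{av}(a^2b^2)$. The variable $n_l$ is centered, with conditional variance
$$\operatorname{av}(Z^2a^2)-2\nu\operatorname{av}(Zab)+\nu^2=1+2q\chi'-\nu^2+\tilde O(N\epsilon_N),$$
where we used $\mathbb E[(Z^2-1)\mathsf a^2]=2q\chi'$.

**Step 4: summation.** Let $\sum$ run over the first $j$ layers of the window, and let $\approx$ denote equality up to $o_{\mathbb P}(1)$, uniformly in $j\le T$. The errors $\tilde O(\epsilon_N)$ are negligible, since $T\epsilon_N\le N^{-1/2}\log N$.

Each of $m_l^2$, $m_l'^2$, $\tilde q_lm_l$, $n_l^2/N$, $u_{l+1}n_l/N$ and $\Pi_l/N$ has conditional variance $\tilde O(N^{-2})$ in its filtration. Stop when this variance first exceeds $N^{-3/2}$ and apply Doob's inequality. Since $TN^{-3/2}\to0$, each of these terms may be replaced by its conditional mean.

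Now sum (22), its square, and the square of (23) divided by $N$. The boundary terms are negligible, and we get
$$(1-\nu)\sum\tilde q_l\approx\sum m_l+\frac{V''}2\sum\tilde q_l^2,$$
$$\sum\tilde q_l^2\approx\frac jN\,\frac{q^2\operatorname{Var}(\mathsf b^2)}{1-\nu^2},\qquad\sum\frac{u_l^2-1}N\approx\frac jN\,\frac{2q\chi'}{1-\nu^2}.$$
Substituting in (24) and comparing with (3),
$$\psi_{l_0}-\psi_{l_0+j}\approx\frac{j(\theta+\gamma)}N+\sum\Big(m'_l+\frac{\chi'}{1-\nu}m_l\Big).$$
Let $\zeta_l$ be the last summand with $q_l$ replaced by $q$ and $\theta$ by $0$. It depends only on $(Z^l,\xi^l)$ and has the stated law. Since $\phi$ and $\phi'$ are bounded and Lipschitz, the replacement error is a forward martingale difference with conditional variance at most $C(\tilde q_l^2+\theta^2/N^2)/N$. These variances sum to $o_{\mathbb P}(1)$, so Doob's inequality after stopping finishes the proof. ∎

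**Proof of Theorem 2.** Let $I$ be a window of length $T$ as in Appendix Lemma 7. Let $s_I$ be the fraction of its weights with score at most $\tau_I=\min_{l\in I}S^l_{\max}$. Let $\Phi_I(x)$ be the fraction of $l\in I$ with $\psi_l-\min_I\psi\le x\Lambda$.

By Appendix Lemma 6(a,b) and a union bound, with probability tending to $1$,
$$2\log(N\tau_I)=\min_I\psi+2\Lambda+O(1).$$
By Appendix Lemma 5, $2\log(NS^l)-\psi_l=O_{\mathbb P}(1)$ uniformly in $l$. Hence, for every $\delta>0$,
$$\Phi_I(2-\delta)-o_{\mathbb P}(1)\le s_I\le\Phi_I(2+\delta)+o_{\mathbb P}(1),\tag{25}$$
uniformly in the position of the window.

(a) Let $L_*=2N\Lambda/|\theta+\gamma|$. Then $L_*\to\infty$, $L_*=o(N\Lambda^2)$ and $L_*(1+|\theta|)=O(N\Lambda^2)$. For $T=O(L_*)$, Appendix Lemma 7 applies, and the partial sums of the $\zeta_l$ are $O_{\mathbb P}(\sqrt{T/N})=o_{\mathbb P}(\Lambda)$. So $\psi$ is linear on $I$, with slope $\pm2\Lambda/L_*$, up to $o_{\mathbb P}(\Lambda)$. By (25),
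$$s_I=\min(1,L_*/T)+o_{\mathbb P}(1).$$
Passing to subsequences, we may assume that $L/L_*$ is bounded or tends to infinity. In the first case, take $I=\{1,\dots,L\}$. In the second, cut the network into windows of length $\lceil tL_*\rceil$, with a negligible remainder. Since $\tau\le\tau_I$ for each window, $\limsup\mathbb E[s_{cr}]\le1/t$ for every $t\ge1$.

(b) Take $I=\{1,\dots,L\}$. By Appendix Lemma 7 and Donsker's theorem for triangular arrays, the process $(\psi_{1+\lfloor sL\rfloor}-\psi_1)/\Lambda$ converges in law to $X$, in the uniform norm on $[0,1]$. Almost surely, $X-\min X$ spends zero time at level $2$. Indeed, the occupation measure of $X$ has no atoms if $t>0$, and $X=0$ if $t=0$. The claim follows from (25) by letting $\delta\to0$.

(c) Along a subsequence, either $|\theta+\gamma|\Lambda\to\infty$ and (a) applies, or $(\theta+\gamma)\Lambda\to\mu\in\mathbb R$. In the latter case, cut the network into windows of length $\lceil tN\Lambda^2\rceil$. The argument for (b) applies to each window, so $\limsup\mathbb E[s_{cr}]$ is at most the mean of the limit in (b), for every $t$. This mean tends to $0$ as $t\to\infty$, because $X/\sqrt t=\Sigma B$ if $\mu=0$, and $X_s/t\to-\mu s$ uniformly if $\mu\ne0$. ∎
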